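# On the Limits of Relaxation Strategies in Subgradient Projections Methods for Inconsistent Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient projections method with strategical relaxation lets its user choose, at every step, a relaxation parameter and weights on the most violated constraints. We prove a lower bound, in exact arithmetic, that holds for all such choices at once. We construct one inconsistent system of strictly convex quadratic inequalities on which the iterates, started in suitable open sets, stay away from the minimizer of the maximal violation for as long as a counter machine runs. If the machine halts, then the iterates with equal weights, started at a designated rational point, converge to that minimizer whatever the relaxation parameters. The scaling constant of the method may vary in an arbitrarily wide bounded range, fixed before the system is constructed. Thus convergence is undecidable, and no relaxation strategy has a computable bound on its delay. The proof rests on a corresponding theorem for the subgradient method with step sizes varying freely in a prescribed compact interval of positive numbers.

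## 1 Introduction

This paper asks how much can be gained from the freedom to choose parameters in a subgradient projections method when the constraints are inconsistent. Let $f_1,\dots,f_m$ be real-valued convex functions on a Euclidean space, and let $Q_i=\{x\mid f_i(x)\le0\}$. The *convex feasibility problem* (CFP) asks for a point of $Q=\bigcap_iQ_i$. When $Q=\emptyset$, a natural substitute is a minimizer of the *envelope* $f=\max_if_i$.

Butnariu, Censor, Gurfil and Hadar [4] study a method that moves against a subgradient of $f$ with a self-adapting relaxation parameter. For an inconsistent CFP with strictly convex envelope, they prove convergence to the minimizer of $f$ if the iterates are bounded and the steps tend to zero. They observe in [4, Remark 4.7] that conditions of this kind appear to be beyond numerical verification.

One may hope to improve this result by finding a checkable criterion for convergence. One may also hope to enforce convergence, since the relaxation parameter is free within a factor of two, and the weights on the most violated constraints are free as well. A randomized or adaptive choice might destroy any delicate bad behavior.

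We show that both hopes fail, already for strictly convex quadratic constraints. Theorem 5.1 gives a fixed CFP and rational initial points $x_\nu$, indexed by the inputs $\nu$ of a fixed machine with undecidable halting problem. For all values of the method's scaling constant in a prescribed bounded range, the following hold.

- **Every** sequence that the method can generate from a neighborhood of $x_\nu$ stays far from the minimizer for at least as many iterations as the machine runs on $\nu$. No restriction is placed on the admissible relaxation parameters or weights.
- If the machine halts on $\nu$, then every sequence generated from $x_\nu$ with equal weights converges to the minimizer, for **all** admissible relaxation parameters.

### 1.1 Inconsistency and computation by iterative methods: Earlier work

Simultaneous orthogonal projections converge on inconsistent problems when the proximity function has a minimizer; see Combettes [8] and the review of Censor and Zaknoon [6]. Subgradient projections are less well behaved. Orabona and D'Orazio [15] exhibit cycles of Polyak's method when the optimal value is underestimated. For linear inequalities, Goffin [10] showed that the relaxation method is not polynomial for any value of its parameter.

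Piecewise affine maps can simulate Turing machines, and their stability is undecidable [13, 2]. Among optimization methods, the simplex method [9] and online gradient descent [7] can encode polynomial-space computations, and Welper [18] designs losses along which a gradient method traces a Turing machine. These results concern specified update rules. A lower bound for our method has to survive a user who changes every step by an amount comparable to the step itself.

Simulations that tolerate perturbations are known for polynomial differential equations; see Graça, Campagnolo and Buescu [11]. Closest in spirit is the recent work of Bournez [3], in which one polynomial vector field computes both as a flow and for a range of Euler steps. Our setting requires the field to be the negative subdifferential of a strongly convex function and the orbit to be bounded. It also allows an adversary to reset the step size and the subgradient at every iteration. We know of no earlier simulation under these requirements.

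Several ideas are borrowed. Storing a counter $\kappa$ as $2^{-\kappa}$ is standard for hybrid systems [12]. Letting an operation signal its own completion, and making an unresolved tie harmless, are principles of self-timed circuits [16]. Slowing a computation down so that its errors become summable appears in the theory of chemical reaction networks [17].

## 2 Subgradient projections with strategical relaxation: Preliminaries

The following is [4, Algorithm 3.1], which goes back to Butnariu and Mehrez [5].

**Algorithm 2.1.**

**Initialization:** Choose $M>0$ and a point $x^0$.

**Iterative step:** Let $I(x^k)=\{i\mid f_i(x^k)=f(x^k)\}$. For $i\in I(x^k)$ choose $\xi_i^k\in\partial f_i(x^k)$ and nonnegative weights $w_i^k$ with sum $1$. Choose $\lambda_k$ with
$$\max(0,f(x^k))\le\lambda_kM^2\le2\max(0,f(x^k)),\tag{2.1}$$
and set $x^{k+1}=x^k-\lambda_k\sum_{i\in I(x^k)}w_i^k\xi_i^k$.

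By *equal weights* we mean $w_i^k=1/|I(x^k)|$. The choice of $M$ recommended in [4, Remark 4.10] is a Lipschitz constant of $f$ on a ball $B(x^0,r)$ such that $B(x^0,r/2)$ contains one of the sets $Q_i$. Our example will comply with it.

Suppose that $Q=\emptyset$ and that $f$ is strictly convex. By [4, Corollaries 4.6 and 4.9], each of the conditions
$$\{x^k\}\text{ is bounded and }\|x^{k+1}-x^k\|\to0,\tag{2.2}$$
$$\sum_k\|x^{k+1}-x^k\|<\infty\tag{2.3}$$
implies that $x^k$ converges to the minimizer of $f$.

We first work with step sizes in a fixed interval.

**Definition 2.2.** Let $\psi$ be the maximum of $m$ differentiable convex functions $\psi_i$, and let $\Theta\ge1$. An index $i$ is *active* at $z$ if $\psi_i(z)=\psi(z)$. A *run* is any sequence
$$z^{k+1}=z^k-\lambda_k\sum_iw_i^k\nabla\psi_i(z^k),\qquad1\le\lambda_k\le\Theta,$$
whose weights are nonnegative, sum to $1$, and vanish on indices not active at $z^k$. An index is *used* at time $k$ if its weight is positive. The run is *regular* if every positive weight is at least $1/(2m)$.

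Both equal weights and the use of a single active index give regular runs. Any other compact interval of positive step sizes is covered by rescaling $\psi$.

A *two-counter machine* is a finite program acting on nonnegative integers $\kappa_1,\kappa_2$. An instruction increments a counter, decrements a counter, branches according to whether a counter is zero, or halts. Decrements are executed only on positive counters. Let $T(\nu)\le\infty$ be the number of instructions executed before halting when the counters start at $(\nu,0)$.

By Minsky's theorem [14, Chapter 14], there is a machine for which $\{\nu\ge0\mid T(\nu)<\infty\}$ is undecidable. We fix such a machine, with a single halting instruction that is not its first instruction.

## 3 Subgradient iterations with free step sizes: The construction

Our space $Z$ has six *data coordinates*, which store the counters, and finitely many *clock coordinates*, which store the position in the program.

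### 3.1 The program graph

Write the data as $y=(a_1,b_1,a_2,b_2,a_3,b_3)$. The intended encoding is
$$a_j/a_3\approx\tfrac32\,2^{-\kappa_j},\qquad j=1,2.$$
For $J\subseteq\{1,2,3\}$, let $P^J$ be the orthogonal projector that replaces $(a_j,b_j)$ by $\frac12(a_j+b_j,a_j+b_j)$ if $j\in J$, and by $(a_j,0)$ otherwise. Applying $P^\emptyset$ and then $P^J$ halves $a_j$ for $j\in J$ and leaves a copy of the result in $b_j$.

Replace each non-halting instruction by a directed path of six nodes,
$$\text{buffer}\to\text{clear}\to\text{buffer}\to\text{mix}\to\text{buffer}\to\text{test}.$$
Replace the halting instruction by one buffer node $H$. For each possible outcome of an instruction, draw an edge from its test node to the first node of the next instruction. Let $N$ be the number of nodes.

Each node $q$ carries a projector $P_q$. It is the identity at buffer and test nodes, $P^\emptyset$ at clear nodes, and $P^J$ at mix nodes, where

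- $J=\{j\}$ for an increment of $\kappa_j$;
- $J=\{1,2,3\}\setminus\{j\}$ for a decrement of $\kappa_j$;
- $J=\{1,2,3\}$ for a branching instruction.

Each edge $e$ carries a projector $R_e$. For the outcome "$\kappa_j=0$" it is the coordinate projector onto $b_j$, and for "$\kappa_j>0$" it is the coordinate projector onto $b_3$. On all other edges it is the identity.

The computation on input $\nu$ traces a path $q_0,q_1,\dots$, with edge $e_n$ leading from $q_n$ to $q_{n+1}$. The node $q_n$ is a buffer exactly when $n$ is even. If $T(\nu)<\infty$, the path ends at $q_{6T(\nu)}=H$.

### 3.2 The quadratic functions

Fix rational numbers $\Theta\ge1$ and $0<\tau\le1/(100\Theta)$. Put
$$\varepsilon=\frac{\tau}{6\Theta},\qquad\delta=\frac{\varepsilon}{4N^2},$$
and choose an integer $\ell\ge4$ with $6\Theta(1-5\tau)^{\ell-1}\le\delta$. Note that $72\varepsilon\Theta^2<1$.

The clock coordinates are arranged in *layers* $s$, counted modulo $\ell$. Layer $s$ contains a coordinate $c_s$ and a coordinate $d_{s,q}$ for each node $q\ne H$. Layers $0$ and $1$ also contain a coordinate $d_{s,e}$ for each edge $e$. Layer $0$ contains one more coordinate $p$. We write $d_s$ for the vector of $d$-coordinates in layer $s$, and $\sigma_s$ for the sum of all coordinates in that layer.

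Define
$$\psi_*=3\tau(\|c\|^2+\|d\|^2)+\tfrac52\tau p^2+\tfrac32\tau\|y\|^2,$$
$$Y_q=\tfrac\tau2(\|y\|^2+\|P_qy\|^2),\qquad F_q=\|d\|^2-\sum_sd_{s,q}^2,$$
the latter for $q\neq H$. Let $G_{2,q}=2\varepsilon\sum_{e\text{ entering }q}d_{1,e}^2$, and let $G_{s,q}=0$ for $s\ne2$.

Our functions are $\psi_*$ and $\psi_i=\psi_*+S_i$, where the *scores* $S_i$ are
$$\begin{aligned}
S_{s,q}&=\varepsilon d_{s-1,q}^2+G_{s,q}-c_s-d_{s,q}-Y_q&&(q\ne H),\\
S_{2,H}&=G_{2,H}-c_2-Y_H,\\
S_{0,e}&=S_{0,q}+\varepsilon\|R_ey\|^2-\varepsilon F_q-d_{0,e}-2p&&(e\text{ leaving }q),\\
S_{1,e}&=S_{1,q}+\varepsilon d_{0,e}^2-d_{1,e}&&(e\text{ leaving }q).
\end{aligned}\tag{3.1}$$
Let $m$ be the number of these functions and $\psi$ their maximum. The first entry of an index is its *layer*. The *owner* of $(s,q)$, and of $(s,e)$ for $e$ leaving $q$, is $q$. The index $*$ has score $0$ and has no layer or owner.

Informally, using $(s,q)$ suppresses layer $s$ and raises the score of $(s+1,q)$. The run therefore circulates through the indices of $q$, while the direction of $y$ approaches the range of $P_q$. Once the traces of the other nodes have decayed to the scale of the data, $(0,e)$ signals an exit. The index $(1,e)$ amplifies this signal and passes control to the next node.

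All the functions are quadratics with rational coefficients, and (3.1) gives
$$\psi_i(0)=0,\quad\|\nabla\psi_i(0)\|\le\sqrt7,\quad\tau I\preceq\nabla^2\psi_i\preceq7\tau I,\quad\psi(z)\ge\tfrac32\tau\|z\|^2.\tag{3.2}$$
In particular, $0$ is the unique minimizer of $\psi$.

Let $E_i$ be the sum of those terms of $S_i$ that are positive multiples of squares of clock coordinates. If the clock coordinates are nonnegative and $i$ lies in layer $s$, then
$$S_i\le E_i-c_s,\qquad E_i\le2\varepsilon\|d_{s-1}\|^2,\qquad E_i\le2\varepsilon F_q\ \text{ if }q\text{ does not own }i.\tag{3.3}$$

In one step of a run, each clock coordinate $\xi$ changes according to
$$\xi^{k+1}=(1-\lambda_ku)\xi^k+\lambda_k\gamma,\qquad5\tau\le u\le7\tau.\tag{3.4}$$
Here $\gamma\ge0$ is the weighted mean of the coefficients of $-\xi$ in the scores used. We have $u=6\tau$ for $c_s$ and $u=5\tau$ for $p$. We say that $\xi$ is *kicked* if $\gamma>0$. An index kicks only coordinates of its own layer, and positive clock coordinates stay positive. Since $(1-5\lambda_k\tau)^2<1-7\lambda_k\tau$, the following persistence rule holds for positive clock coordinates.

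**(P)** Let $E$ be a nonnegative combination of squares of clock coordinates, none of which is kicked at time $k$. If $E\le\xi$ at time $k$, then $E<\xi$ at time $k+1$.

The data satisfy $y^{k+1}=(I-\lambda_kA_k)y^k$ with $\tau I\preceq A_k\preceq3\tau I$. The matrix $I-\lambda_kA_k$ has nonnegative entries and a positive diagonal. Hence positive data coordinates stay positive, and
$$\|y^k\|\le(1-\tau)^k\|y^0\|.\tag{3.5}$$

### 3.3 The initial points

A point is *in phase $s$* if its clock coordinates are positive and

- **(C1)** $2\varepsilon\|d_{s'-1}\|^2<c_{s'}$ for all $s'\ne s$;
- **(C2)** $\sigma_{s-1-\alpha}<6\Theta(1-5\tau)^\alpha$ for $0\le\alpha<\ell$, so that in particular $\sigma_s<\delta$;
- **(C3)** $\sum_{q\ne H}d_{s-1,q}>1$;
- **(C4)** $2d_{0,e}<p$ for all edges $e$;
- **(C5)** $\|c\|^2>1/(12\tau)$.

Choose $\eta>0$ so small that, with $D=\log_2(1/(2N\eta))$,
$$\eta^2\le\delta,\quad\eta\le\frac{\varepsilon}{4m^2},\quad3\sqrt\eta\sum_{k\ge0}(1-\tau)^{k/2}\le\frac1{100},\quad\sum_{n\ge0}(1-\tau)^{D+n\tau}\le\frac1{100}.\tag{3.6}$$
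The first condition implies $D>0$.

Let $U_\nu$ be the open set of points in phase $0$ at which $(0,q_0)$ is the only active index and
$$\|z\|^2<1/\tau,\qquad\|y\|<\eta,\qquad\varepsilon d_{0,e}^2<d_{1,e}\ \text{ for all }e,\qquad0<b_j<a_j\ \text{ for all }j,$$
$$0.99<\frac{a_1/a_3}{\frac32\,2^{-\nu}}<1.01,\qquad0.99<\frac{a_2/a_3}{\frac32}<1.01.$$

To exhibit a point $z_\nu\in U_\nu$, take $c_{\ell-1-\alpha}=2(1-5\tau)^\alpha$ for $0\le\alpha<\ell$, and $d_{\ell-1,q_0}=2$. Set all other $d$-coordinates equal to $\zeta>0$, and put
$$p=3\zeta,\qquad y=\zeta\,(6\cdot2^{-\nu},\,2^{-\nu},\,6,\,1,\,4,\,1).$$
Summing a geometric series gives $1/(5\tau)\le\|c\|^2\le4/(9\tau)$. As $\zeta\to0$, the score $S_{0,q_0}$ tends to $4\varepsilon-c_0>0$, and $S_{0,e_0}-S_{0,q_0}\le-7\zeta+O(\zeta^2)$. All other scores in (3.1) become negative. The remaining conditions are immediate for small $\zeta$. These estimates are uniform in $\nu$, so one rational $\zeta$ gives $z_\nu\in U_\nu$ for all $\nu$. The point $z_\nu$ is computable from $\nu$ and has bit size $O(\nu+1)$.

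## 4 Subgradient iterations with free step sizes: Convergence analysis

**Theorem 4.1.** *Let $\Theta\ge1$ and $0<\tau\le1/(100\Theta)$ be rational, and let $\psi$ and $U_\nu$ be as in Section 3. Every run with $z^0\in U_\nu$ has the following properties.*

(i) *For all $k$, $\|z^k\|^2\le7\Theta/\tau$ and $\psi(z^k)\le25\Theta$.*

(ii) *For all integers $0\le k\le T(\nu)$,*
$$\|z^k\|^2\ge\frac1{12\tau},\qquad\psi(z^k)\ge\frac14,\qquad\|z^{k+1}-z^k\|\ge\frac12.$$

(iii) *If $T(\nu)<\infty$ and the run is regular, then $\|z^{k+1}\|\le(1-3\tau)\|z^k\|$ for all large $k$.*

The proof is divided into six lemmas. Throughout, a run with $z^0\in U_\nu$ is fixed. Let $O_k$ be the set of owners of the indices active at time $k$. Let $K$ be the first time with $H\in O_K$, with $K=\infty$ if there is none.

**Lemma 4.2.** *Assertion* (i) *holds.*

**Proof.** By (3.2), every $g\in\partial\psi(z)$ satisfies $\langle g,z\rangle\ge\psi(z)\ge\frac32\tau\|z\|^2$ and $\|g\|^2\le14+98\tau^2\|z\|^2$. Since $98\lambda_k\tau\le1$,
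$$\|z^{k+1}\|^2\le(1-2\lambda_k\tau)\|z^k\|^2+14\lambda_k^2.\tag{4.1}$$
The first bound follows by induction. The linear parts of all $\psi_i$ are nonpositive along the run, so $\psi(z^k)\le\frac72\tau\|z^k\|^2\le25\Theta$. ∎

The next lemma shows that neither the step sizes nor the weights can disturb the clock.

**Lemma 4.3.** *For $k\le K$, the point $z^k$ is in phase $k$. Every index active at time $k$ lies in layer $k$ and has $E_i\ge\varepsilon/(2N^2)$. If $k\ge1$ and $q\in O_k\setminus O_{k-1}$, then $(1,e)$ was used at time $k-1$ for some edge $e$ entering $q$.*

**Proof.** Suppose that $z^k$ is in phase $s$. By (C1) and (3.3), the scores in the other layers are negative. By (C3), some node $q$ has $d_{s-1,q}\ge1/N$, and then
$$S_{s,q}\ge\varepsilon/N^2-\sigma_s-\tau\|y^k\|^2\ge\varepsilon/N^2-2\delta=\varepsilon/(2N^2).$$
Hence all active indices lie in layer $s$ and have $E_i\ge\varepsilon/(2N^2)$.

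For $k<K$ we check that $z^{k+1}$ is in phase $s+1$. Only layer $s$ is kicked, and its sum becomes less than $\delta+5\Theta\le6\Theta$. The sums of the other layers are multiplied by at most $1-5\tau$. This gives (C2).

Condition (C1) persists by (P) for $s'\ne s,s+1$. It holds for $s'=s$ because now $c_s\ge1>72\varepsilon\Theta^2$. As $H\notin O_k$, the coordinates $d_{s,q}$ receive kicks totaling $\lambda_k\ge1$, which gives (C3). Condition (C4) persists because $p$ decays no faster than $d_{0,e}$ and receives at least twice its kick. Finally, (C5) follows from
$$\|c^{k+1}\|^2\ge(1-6\lambda_k\tau)^2\|c^k\|^2+\lambda_k^2\ge(1-12\lambda_k\tau)\|c^k\|^2+\lambda_k.$$

For the last assertion, let $i$ be active at time $k$ with owner $q$. Some coordinate occurring in $E_i$ was kicked at time $k-1$. Otherwise these coordinates would sum to less than $\delta$, giving $E_i<2\varepsilon\delta^2<\varepsilon/(2N^2)$. By (3.1), such a coordinate can be kicked only by an index owned by $q$, or by $(1,e)$ with $e$ entering $q$. ∎

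**Lemma 4.4.** *Suppose that $(0,e)$ is active at a time $k\le K$, where $e$ leaves $q$.*

(a) *At time $k$ we have $F_q\le\|y^k\|^2$. Every $k'\le k$ with $O_{k'}\ne\{q\}$ satisfies $k-k'\ge D+k\tau$. In particular, $O_k=\{q\}$.*

(b) *If $\bar e$ is another edge leaving $q$, then $\|R_{\bar e}y^k\|^2\le\frac54\|R_ey^k\|^2$.*

**Proof.** The inequality $S_{0,e}\ge S_{0,q}$ gives
$$\varepsilon F_q+2p\le\varepsilon\|R_ey^k\|^2\le\varepsilon\|y^k\|^2.\tag{4.2}$$
If $O_{k'}\ne\{q\}$, then Lemma 4.3 and (3.3) give $F_q\ge1/(4N^2)$ at time $k'$. A clock coordinate loses at most half its value in one step. With (3.5) we obtain
$$\frac{2^{-(k-k')}}{2N}\le\|y^k\|\le\eta(1-\tau)^k.$$
Taking logarithms proves (a).

For (b), the inequality $S_{0,e}\ge S_{0,\bar e}$ gives $\varepsilon\|R_{\bar e}y^k\|^2\le\varepsilon\|R_ey^k\|^2+d_{0,\bar e}$. By (C4) and (4.2), $d_{0,\bar e}\le p/2\le\frac\varepsilon4\|R_ey^k\|^2$. ∎

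We now compare the run with the path $q_0,q_1,\dots$ of the machine. Put $k_0=0$. For $n<6T(\nu)$ with $k_n<\infty$, let $k_{n+1}$ be the first time $k>k_n$ with $q_n\notin O_k$, or $\infty$ if there is none. The interval $[k_n,k_{n+1})$ is *period $n$*.

A time in period $n$ is a *fault* if $(0,e)$ is active for an edge $e\ne e_n$ leaving $q_n$. It is an *attempt* if $(0,e_n)$ is used. An attempt at time $k$ is *decisive* if $k_{n+1}=k+2$.

**Lemma 4.5.** *Let $k<K$, and suppose that there is no fault up to and including time $k$. Then $k$ lies in some period $n$, and the following hold.*

(a) *We have $q_n\in O_k$ and $O_k\cup O_{k+1}\subseteq\{q_n,q_{n+1}\}$. If $(0,e)$ or $(1,e)$ is active at time $k$, then $e=e_n$. In the second case, $k-1$ is an attempt in period $n$.*

(b) *If $k$ is an attempt in which $(0,e_n)$ has weight $w$, then either it is decisive or*
$$\varepsilon\lambda_k^2w^2\le\|y^k\|.\tag{4.3}$$

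**Proof.** We show by induction that $k$ lies in a period $n$ with $q_n\in O_k\subseteq\{q_n,q_{n+1}\}$, and that at time $k$
$$\varepsilon d_{0,e}^2<d_{1,e}\quad\text{unless }(0,e)\text{ was used at time }k-1.\tag{4.4}$$
This is true at time $0$. Assume it up to time $k$.

If $(0,e)$ is active at time $k$, its owner is the only element of $O_k$, by Lemma 4.4. So $e$ leaves $q_n$, and $e=e_n$ because there is no fault.

If $(1,e)$ is active, then $\varepsilon d_{0,e}^2\ge d_{1,e}$, so $(0,e)$ was used at time $k-1$. By Lemmas 4.3 and 4.4, $O_{k-1}$ and $O_k$ are then the same singleton. Thus $k-1$ lies in period $n$ and $e=e_n$.

Lemma 4.3 now gives $\emptyset\ne O_{k+1}\subseteq\{q_n,q_{n+1}\}$. Either period $n$ continues, or $k+1=k_{n+1}$ and $O_{k+1}=\{q_{n+1}\}$.

To check (4.4) at time $k+1$, take an edge $e$ such that $(0,e)$ is not used at time $k$. If $\varepsilon d_{0,e}^2\le d_{1,e}$ at time $k$, apply (P). Otherwise $(0,e)$ was used at time $k-1$, so $e=e_n$, $O_k=\{q_n\}$ and $S_{1,e}>S_{1,q_n}$. Then $(1,e)$ is the only active index. After the step, $d_{1,e}\ge1>36\varepsilon\Theta^2\ge\varepsilon d_{0,e}^2$. This completes the induction and proves (a).

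For (b), write $e=e_n$. We have $O_{k+1}=\{q_n\}$, and $k+1$ is not a fault, since its layer is $1$. So (a) applies at time $k+1$. If $\varepsilon d_{0,e}^2\le d_{1,e}$ at that time, then
$$\varepsilon\lambda_k^2w^2\le d_{1,e}^{k+1}\le d_{1,e}^k\le\|y^k\|,$$
where the last inequality comes from Lemma 4.4(a).

Otherwise $(1,e)$ is the only active index at time $k+1$, as above. Write $\lambda=\lambda_{k+1}$. At time $k+2$,
$$S_{2,q_n}\le\varepsilon(\lambda+\delta)^2+2\varepsilon\delta^2<\tfrac32\varepsilon\lambda^2\le2\varepsilon\lambda^2-2\delta\le S_{2,q_{n+1}}.$$
The only index of layer $2$ owned by $q_n$ is $(2,q_n)$, so the attempt is decisive. ∎

In the absence of faults, these lemmas show that $O_{k_n}=\{q_n\}$ and that every period completed by time $K$ contains an attempt. We next show that the total error in the counters stays small.

**Lemma 4.6.** *There is no fault before time $K$. Consequently, assertion* (ii) *holds.*

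**Proof.** Suppose that there is a first fault before $K$, and consider the steps preceding it.

Let $n$ be odd. In periods $n-1$ and $n$, every owner other than $q_n$ is a buffer. By Lemma 4.5, the data matrix at a time $k$ in these periods is
$$A_k=\tau I+\tau W(I-P_{q_n})+2\varepsilon wR_e.\tag{4.5}$$
Here $W$ is the total weight of the indices owned by $q_n$, the edge $e$ is $e_{n-1}$ or $e_n$ according to the period, and $w$ is the weight of $(0,e)$. Only ratios of data coordinates matter below, so we discard positive scalar factors.

*Clear and mix nodes.* In this case $R_e=I$. Each step applies $P_{q_n}+\rho(I-P_{q_n})$ for some $0<\rho\le1$, and $\rho\le1-\tau$ when $W=1$.

Period $n$ contains an attempt, at a time $k\ge n$, and $O_{k_n-1}\ne\{q_n\}$. By Lemma 4.4(a), at least $D+n\tau$ steps of the period have $W=1$. The two periods together therefore apply
$$P_{q_n}+\rho_n(I-P_{q_n}),\qquad0<\rho_n\le(1-\tau)^{D+n\tau}.$$
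By (3.6), the sum of all the $\rho_n$ is at most $1/100$.

*Test nodes.* In this case $P_{q_n}=I$. A step is scalar unless it is an attempt on a branching edge. Such an attempt multiplies one coordinate $b_j$ by $1-\beta$, where
$$0\le\beta=\frac{2\varepsilon\lambda_kw}{1-\lambda_k\tau}\le3\varepsilon\lambda_kw<1.$$
For a nondecisive attempt, (4.3) gives $\beta\le3\|y^k\|^{1/2}$. By (3.5) and (3.6), the numbers $\beta$ of all nondecisive attempts sum to at most $1/100$.

*The counters.* All these maps preserve the inequalities $0<b_j\le a_j$, and only mix nodes change the $a_j$. Let $\rho$ and $\rho'$ be the numbers belonging to the clear and mix nodes of one instruction. After the clear node, $b_j\le\rho a_j$. For $j\in J$ the mix node produces
$$a_j'=\frac{1+\rho'}2a_j+\frac{1-\rho'}2b_j,\qquad a_j'-b_j'=\rho'(a_j-b_j).$$
It follows that
$$1\le\frac{2a_j'}{a_j}\le1+\rho+\rho',\qquad1-2\rho'\le\frac{b_j'}{a_j'}\le1.$$
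For $j\notin J$, the coordinate $a_j$ is unchanged. Hence, after each mix node, $a_j/a_3$ equals $\frac32\,2^{-\kappa_j}$ times a factor in $[0.99e^{-0.01},\,1.01e^{0.01}]$. Here $\kappa_j$ is the true counter value after the corresponding instruction.

The first fault occurs at the test node of an instruction that branches on some $\kappa_j$. Its mix node has $J=\{1,2,3\}$, and all earlier attempts in the current period were nondecisive. The estimates above give, at the time of the fault,
$$b_j/b_3=\vartheta\cdot\tfrac32\,2^{-\kappa_j},\qquad0.95\le\vartheta\le1.06.$$
If $\kappa_j=0$, then $b_j^2>\frac54b_3^2$. If $\kappa_j>0$, then $b_3^2>\frac54b_j^2$. In both cases Lemma 4.4(b) shows that the index of the wrong edge is inactive, a contradiction.

If $K<\infty$, apply Lemma 4.5 at time $K-1$. It gives $H=q_{n+1}$ with $n\le k_n\le K-1$, so $K\ge6T(\nu)$. Thus $K\ge T(\nu)$ in all cases.

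For $k\le K$, condition (C5) gives $\|z^k\|^2\ge1/(12\tau)$ and $\psi(z^k)\ge3\tau\|c^k\|^2\ge1/4$. Step $k$ raises the $c$-coordinate of layer $k$ from below $\delta$ to at least $1$. This proves (ii). ∎

**Lemma 4.7.** *Assertion* (iii) *holds.*

**Proof.** In a regular run every attempt is decisive. Indeed, $\varepsilon\lambda_k^2w^2\ge\varepsilon/(4m^2)>\|y^k\|$, which excludes (4.3).

Consider a period $n$ that begins before $K$, and write $q=q_n$ and $e=e_n$. Until its first attempt, $O_k=\{q\}$ and only indices $(s,q)$ are used. Suppose that no attempt ever occurs. Then each step multiplies $\varepsilon F_q+d_{0,e}+2p$ by at most $1-5\lambda_k\tau$.

Since $R_e=I$ or $P_q=I$, the same step multiplies the positive number $\|R_ey\|^2$ by at least $(1-2\lambda_k\tau)^2\ge1-4\lambda_k\tau$. The ratio of the first quantity to the second therefore shrinks by a factor of at most $1-\tau$ in every step. Eventually $S_{0,e}>S_{0,q}$, so $(0,q)$ can no longer be used. This is a contradiction.

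Thus each period ends two steps after its first attempt, and has a single owner throughout. It follows that $K=k_{6T(\nu)}<\infty$ and that $(2,H)$ is the only active index at time $K$.

That step kicks only $c_2$. By (P) and the inequality $c_2\ge1$, the inequality in (C1) holds for *every* layer at time $K+1$. All scores in (3.1) are then negative, so $*$ is the only active index. It kicks no coordinate, and by (P) this situation persists forever. Since $3\tau I\preceq\nabla^2\psi_*\preceq6\tau I$, assertion (iii) follows. ∎

This completes the proof of Theorem 4.1.

**Remark 4.8.** For step sizes in $(0,\Theta]$ with $\sum_k\lambda_k=\infty$, inequality (4.1) gives
$$\limsup_k\|z^k\|^2\le\frac7\tau\limsup_k\lambda_k.$$
The constant step $\lambda_k=1$ thus achieves $7/\tau$. The lower bound $1/(12\tau)$ is therefore optimal up to an absolute constant, however large $\Theta$ is. Moreover, if $\lambda_k\to0$, as for the steering sequences of [4], then $z^k\to0$. So the interval of step sizes in Theorem 4.1 may be arbitrarily wide, but it cannot extend to zero.

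## 5 Application to Algorithm 2.1 for quadratic functions

We now turn $\psi$ into a CFP whose sets are all nonempty and for which $M$ can be chosen as recommended in [4].

**Theorem 5.1.** *Let $\overline M\ge108$ and $\Delta\ge1$ be integers. There is a CFP, given by strictly convex quadratics with rational coefficients, in which every $Q_i$ has nonempty interior, $Q=\emptyset$, and $0$ is the unique minimizer of $f$. There are also a number $r>0$ and rational points $x_\nu$, computable from $\nu$, with open neighborhoods $V_\nu$, for which the following holds.*

*For $x^0\in V_\nu$, the ball $B(x^0,r/2)$ contains all the $Q_i$, and $108$ is a Lipschitz constant of $f$ on $B(x^0,r)$. Every sequence generated by Algorithm 2.1 with $x^0\in V_\nu$ and $108\le M\le\overline M$ is bounded and has these properties.*

(i) *For all integers $0\le k\le T(\nu)$,*
$$\|x^k\|\ge\Delta,\qquad f(x^k)\ge f(0)+\tfrac14,\qquad\|x^{k+1}-x^k\|\ge\tfrac12.$$

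(ii) *If $T(\nu)<\infty$ and each step uses equal weights or a single index, then $\limsup_k\|x^k\|\le\overline M^2$.*

(iii) *If $T(\nu)<\infty$, $x^0=x_\nu$, and equal weights are used, then $x^k\to0$ geometrically.*

**Proof.** Apply Section 3 with $\Theta=\overline M^2$ and $\tau=1/(100\Theta\Delta^2)$. For $x=(z,t)\in Z\times\mathbb R$, define $2m$ functions by
$$f_{i,\pm}(z,t)=\Theta+\psi_i(z)+\tfrac\tau2t^2\pm t.$$
Put $x_\nu=(z_\nu,0)$ and $V_\nu=U_\nu\times(-1,1)$. The envelope is
$$f(z,t)=\Theta+\psi(z)+\tfrac\tau2t^2+|t|.$$
Its unique minimizer is $0$, and $f(0)=\Theta>0$. Also $f_{i,\pm}(0,\mp1/\tau)=\Theta-1/(2\tau)<0$, so each set has nonempty interior.

By (3.2),
$$f_{i,\pm}(x)\ge\Theta-3\|x\|+\tfrac\tau2\|x\|^2,\qquad\|\nabla f_{i,\pm}(x)\|\le3+7\tau\|x\|.$$
Thus all the sets lie in $B(0,6/\tau)$. Since $\|x^0\|\le1/\tau$, we may take $r=14/\tau$. Then $B(x^0,r)\subseteq B(0,15/\tau)$, where all gradients have norm at most $108$.

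We claim that $|t^k|\le\Theta$ and $1\le\lambda_k\le\Theta$ for all $k$. An index $(i,\pm)$ belongs to $I(x^k)$ exactly when $i$ is active at $z^k$ and $\pm t^k=|t^k|$. If the earlier step sizes lie in $[1,\Theta]$, then $z^0,\dots,z^k$ is therefore an initial segment of a run, with weights $w_{i,+}+w_{i,-}$.

By Theorem 4.1(i) and the inductive bound on $t^k$, we have $\Theta\le f(x^k)\le28\Theta$. Hence (2.1) gives
$$1\le\Theta/M^2\le\lambda_k\le56\Theta/M^2\le\Theta.$$
Furthermore, $t^{k+1}=(1-\lambda_k\tau)t^k-\lambda_kg_k$, where $g_k$ is a subgradient of $|\cdot|$ at $t^k$. So $|t^{k+1}|\le\max(|t^k|,\lambda_k)\le\Theta$, which proves the claim.

Boundedness and (i) now follow from Theorem 4.1, since $1/(12\tau)\ge\Delta^2$. In case (ii) the run $\{z^k\}$ is regular, so $z^k\to0$ geometrically, while $|t^k|\le\overline M^2$. In case (iii) the terms $\pm t$ receive equal total weights whenever $t^k=0$. Hence $t^k=0$ for all $k$. ∎

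**Corollary 5.2.** *For the CFP of Theorem 5.1, any $M\in[108,\overline M]$ and the initial point $x_\nu$, the following are equivalent:*

(a) *$T(\nu)<\infty$;*

(b) *some sequence generated by Algorithm 2.1 satisfies* (2.2);

(c) *some sequence generated by Algorithm 2.1 has the minimizer of $f$ as an accumulation point;*

(d) *every sequence generated with equal weights satisfies* (2.3) *and converges to the minimizer of $f$.*

*In particular, each of these is an undecidable property of $\nu$.*

**Proof.** Theorem 5.1(iii) shows that (a) implies (d), and (d) clearly implies (b) and (c). If (a) fails, Theorem 5.1(i) excludes both (b) and (c). ∎

Thus, with equal weights, every rule for choosing $\lambda_k$ converges from exactly the same points $x_\nu$. This includes adaptive, randomized and noncomputable rules. Nor can any rule avoid the delay before convergence.

**Corollary 5.3.** *In the setting of Corollary 5.2, let $g:\mathbb N\to\mathbb N$ be computable. There are infinitely many $\nu$ such that all sequences from $x_\nu$ with equal weights converge to the minimizer, while every sequence generated from $V_\nu$ stays at distance at least $\Delta$ from it for $k\le g(\nu)$.*

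**Proof.** Infinitely many $\nu$ satisfy $g(\nu)<T(\nu)<\infty$. Otherwise, running the machine for $g(\nu)$ instructions would decide halting for all but finitely many inputs. Apply Theorem 5.1 to these $\nu$. ∎

**Remark 5.4.** Some condition on the weights is necessary in Theorem 5.1(iii). Suppose that a step uses the single index $i$, and let $v_i\in Q_i$. The subgradient inequality gives $\|\xi_i^k\|\ge f(x^k)/\|x^k-v_i\|$. Hence
$$\|x^{k+1}-x^k\|\ge\frac{(\min f)^2}{M^2\|x^k-v_i\|}.$$
So a sequence with infinitely many such steps cannot converge when all $Q_i$ are nonempty and $\min f>0$. Parts (i) and (ii) still distinguish halting from non-halting under the single-index rule, because $\Delta$ can be taken arbitrarily larger than $\overline M^2$.

## 6 Conclusions

For general strictly convex quadratic constraints, the conditional convergence result of [4] cannot be completed by a decidable necessary and sufficient criterion. The freedom in the relaxation parameters and weights cannot enforce convergence either. When convergence does occur, even the best admissible choices may need a number of iterations that no computable function of the input bounds.

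These statements concern the iteration only, since the minimizer in our example is known in advance. The dimension is independent of $\nu$, but it is large and depends on $\overline M$ and $\Delta$. The proof tolerates large changes in the step sizes, but it does not cover rounding errors. Persistent additive errors are known to limit computation in bounded domains [1]. We do not know the least dimension in which the phenomenon occurs, or whether one system can exhibit it for all sufficiently large $M$.
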